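\documentclass[final]{siamltex}
\usepackage{amsmath,amsfonts}
\usepackage{algorithmic,algorithm}

\newtheorem{remark}[theorem]{Remark}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\esc}{\operatorname{esc}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Differential qd algorithm with shifts beyond the Hessenberg case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhlobich carried the differential qd algorithm with shifts (dqds) of Fernando and Parlett over from tridiagonal to Hessenberg quasiseparable matrices. He left relative accuracy open and argued that the Hessenberg restriction cannot be lifted. We lift it, giving a dqds algorithm of linear complexity for block quasiseparable matrices with arbitrary lower and upper orders. For totally nonnegative matrices of arbitrary orders, given by bidiagonal factors, we then construct a shift-restoring variant and prove that it is mixed relatively stable, however close the shift is to the smallest eigenvalue. A related transform deflates one eigenvalue each time it is applied. For fixed orders, the $k$ smallest or largest eigenvalues of an $n\times n$ matrix are thus found to high relative accuracy in $\OO(kn)$ operations, up to a logarithmic factor. No symmetry or separation of eigenvalues is assumed.
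\end{abstract}

\begin{keywords}
dqds algorithm, quasiseparable matrix, totally nonnegative matrix, high relative accuracy, deflation
\end{keywords}

\begin{AMS}
15A23, 15B48, 65F15, 65G50
\end{AMS}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{DQDS BEYOND THE HESSENBERG CASE}{DQDS BEYOND THE HESSENBERG CASE}

\section{Introduction}\label{sec:intro}
The dqds algorithm \cite{FP94,P95} maps the triangular factors $L$, $U$ of a tridiagonal matrix to those of $UL-\sigma I$. It has three properties that are hard to obtain together. A step costs $\OO(n)$ operations, shifts are allowed, and positive data yield all eigenvalues to high relative accuracy. With the deflation strategy of Li, Gu and Parlett \cite{LGP14}, the number of steps per eigenvalue is also logarithmic in the worst case.

LR iterations preserve the ranks of off-diagonal blocks, so one may ask for the same properties for quasiseparable matrices. Earlier work falls into two groups, according to how the matrix is stored.
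\begin{itemize}
\item \textbf{Generators.} Zhlobich \cite{Z12} derived stationary and progressive qd algorithms for all block quasiseparable matrices, and a differential one for scalar Hessenberg quasiseparable matrices. He stated that no differential form exists in general, because the transformations in its Gram--Schmidt derivation become dense. No rounding error analysis was given.

\item \textbf{Bidiagonal factors.} Here accuracy results are known for totally nonnegative (TN) matrices, those with no negative minor. Yamamoto and Fukaya \cite{YF09} treated arbitrary bandwidths without shifts. Shifts were introduced and analyzed for banded \emph{Hessenberg} matrices in \cite{YF10,F12,F20}, and for quasiseparable matrices of \emph{order one} by Bevilacqua, Bozzo and Del Corso \cite{BBD11}. Koev's algorithm \cite{K05} is accurate for every nonsingular TN matrix and takes $\OO(n^3)$ operations; see also \cite{H18}. It first reduces the matrix to tridiagonal form, and such reductions cost at least of order $n^2$ even if few eigenvalues are wanted. The smallest eigenvalue alone is the reciprocal of a Perron root and is accessible to M-matrix methods \cite{AXY02}.
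\end{itemize}

In this paper both orders of quasiseparability are arbitrary. Let $u$ be the unit roundoff and $m$ the number of bidiagonal factors, which can be taken at most $2(r^l+r^u)+1$ for a nonsingular TN matrix of orders $(r^l,r^u)$. We obtain the following.
\begin{itemize}
\item A dqds algorithm of linear complexity for all block quasiseparable matrices. In the Hessenberg case it reduces to the algorithm of \cite{Z12}, and its auxiliary variables keep their meaning (Theorem \ref{thm:general}).
\item A shifted step for TN matrices that costs $\OO(m^4n)$ operations and is mixed relatively stable, uniformly in the shift (Theorem \ref{thm:step}).
\item An algorithm that finds the $k$ smallest or largest eigenvalues of a TN matrix with relative error $\OO(km^4n^2u)$. Each eigenvalue takes a logarithmic number of trial eliminations and one transform, all of cost linear in $n$ (Theorem \ref{thm:eig}).
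\end{itemize}

We know of no earlier shifted qd algorithm with a relative error bound for arbitrary orders. Total nonnegativity is essential to our bounds, and for general signs our result concerns exact arithmetic only. The gain over reduction methods is the linear cost per eigenvalue; we claim no gain in speed for the whole spectrum.

Section \ref{sec:qs} describes the two representations we use. The general algorithm is derived in Section \ref{sec:dqds}. Section \ref{sec:pivots} expresses an LR step on bidiagonal factors through pivots, and Section \ref{sec:chain} computes the shifted pivots as probabilities. The two accuracy theorems are proved in Section \ref{sec:TN}.

\section{Quasiseparable matrices and bidiagonal products}\label{sec:qs}
A matrix with $n$ block rows and columns is \emph{block $(r^l,r^u)$-quasiseparable} if every submatrix strictly below the block diagonal has rank at most $r^l$, and every submatrix strictly above it has rank at most $r^u$. Its block LU factors inherit these orders \cite{Z12}. We store them by their \emph{generators} \cite{EG99}:
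\begin{equation}\label{eq:gens}
\begin{aligned}
L_{ii}&=I, & L_{ij}&=p_ia_{i-1}\cdots a_{j+1}q_j &&(i>j),\\
U_{ii}&=d_i, & U_{ij}&=g_ib_{i+1}\cdots b_{j-1}h_j &&(i<j).
\end{aligned}
\end{equation}
Here $a_k$ is $r^l_k\times r^l_{k-1}$ and $b_k$ is $r^u_{k-1}\times r^u_k$. The sizes with index $0$ or $n$ are zero, and a matrix product with inner dimension zero is a zero matrix.

For TN matrices, which have scalar entries, we use a different representation.

\begin{definition}[Bidiagonal product]\label{def:product}
A bidiagonal product is an expression
\begin{equation}\label{eq:product}
A=T_1^{\nu_1}T_2^{\nu_2}\cdots T_m^{\nu_m},\qquad \nu_j=\pm1,
\end{equation}
where each $T_j$ is an $n\times n$ upper or lower bidiagonal matrix with positive diagonal, and its off-diagonal entries are zero or of sign $\nu_j$. It is called unreduced if, for each $i<n$, some $T_j(i+1,i)$ and some $T_{j'}(i,i+1)$ are nonzero.
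\end{definition}

A minor of a bidiagonal matrix is zero or a product of entries. By Jacobi's formula for minors of the inverse, each $T_j^{\nu_j}$ is therefore TN, and so is $A$ by the Cauchy--Binet formula. We use two classical facts about nonsingular TN matrices \cite{Pi10}. Their eigenvalues are real and positive, and we write them as $\lambda_1\le\dots\le\lambda_n$. They also factor as $LDU$, with $L$, $U$ unit triangular and TN and $D$ positive diagonal.

Let $J=\operatorname{diag}(1,-1,1,\dots)$. Then $JA^{-1}J$ is again a bidiagonal product, with factors $(JT_jJ)^{-\nu_j}$ in reverse order.

Put $E_i(\tau)=I+\tau e_{i+1}e_i^T$ for $\tau\ge0$. A \emph{lower run} is the product of matrices $E_1(\tau_1),\dots,E_{n-1}(\tau_{n-1})$ in increasing or decreasing order, and an \emph{upper run} is the transpose of one. An increasing run is bidiagonal, and a decreasing run is the inverse of a bidiagonal matrix. The factors in \eqref{eq:product} are thus exactly the runs times positive diagonal matrices.

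The following consequence of Lusztig's parametrization shows that Definition \ref{def:product} covers the whole class of interest. For order one, compare \cite{BBD11}.

\begin{theorem}\label{thm:rep}
Every nonsingular TN $(r^l,r^u)$-quasiseparable matrix is a bidiagonal product with $m\le2(r^l+r^u)+1$.
\end{theorem}
\begin{proof}
Write $A=LDU$. The blocks $A(k+1:n,1:k)$ and $L(k+1:n,1:k)$ have equal ranks, and similarly for $U$. It suffices to write a unit lower triangular TN matrix $L$ of order $r$ as a product of $2r$ runs. We may assume $r\le n/2$.

Let $s_i$ be the permutation matrix exchanging $i$ and $i+1$. The Bruhat decomposition gives $L=R_1wR_2$, with $R_1$, $R_2$ invertible upper triangular and $w$ a permutation matrix. We quote two results.
\begin{enumerate}
\item[(a)] For every shortest expression $w=s_{i_1}\cdots s_{i_l}$ there are positive $\tau_1,\dots,\tau_l$ such that $L=E_{i_1}(\tau_1)\cdots E_{i_l}(\tau_l)$ \cite{L94,FZ99}.
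\item[(b)] If a permutation matrix $w'$ satisfies $\rk w(i:n,1:j)\le\rk w'(i:n,1:j)$ for all $i,j$, then every expression of $w'$ in the $s_i$ contains a shortest expression of $w$ as a subword \cite[Sections 1.4, 2.1, 2.2]{BB05}.
\end{enumerate}

Multiplication by $R_1$ and $R_2$ preserves the ranks of lower left corners. Hence $w(k+1:n,1:k)$ contains at most $r$ ones, and so does $w(1:k,k+1:n)$, which contains equally many. A $\mu\times\mu'$ lower left or upper right corner of $w$ that avoids the diagonal therefore has rank at most $\min(r,\mu,\mu')$.

Let $w'$ exchange $a$ and $n+1-a$ for $a=1,\dots,r$. It attains all these bounds, which gives the inequalities in (b) for $i>j$. For $i\le j$ they follow from
\[
\rk w(i:n,1:j)=j-i+1+\rk w(1:i-1,j+1:n),
\]
an identity valid for all permutation matrices. Finally,
\[
w'=\prod_{a=1}^{r}(s_as_{a+1}\cdots s_{n-a})(s_{n-a-1}\cdots s_a).
\]
Apply (b) and then (a), giving the parameter zero to every unused letter.
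\end{proof}

For nonnegative arrays we write $x\approx_\varepsilon y$, and speak of \emph{relative error} $\varepsilon$, if $e^{-\varepsilon}y\le x\le e^{\varepsilon}y$ entrywise. For bidiagonal products with the same exponents, $\wt A\approx_\varepsilon A$ means that $|\wt T_j|\approx_\varepsilon|T_j|$ for all $j$. The next lemma is Koev's perturbation argument \cite{K05}.

\begin{lemma}\label{lem:pert}
If $\wt A\approx_\varepsilon A$, then corresponding minors agree with relative error $2mn\varepsilon$, and $\lambda_i(\wt A)\approx_{4mn\varepsilon}\lambda_i(A)$ for all $i$.
\end{lemma}
\begin{proof}
A nonzero minor of $T_j^{\nu_j}$ is a product of at most $2n$ entries of $|T_j|$ or their reciprocals. The Cauchy--Binet formula gives the first claim. The product of the $i$ largest eigenvalues is the spectral radius of the $i$th compound matrix, which is monotone and homogeneous in the nonnegative entries of that matrix. Each eigenvalue is a quotient of two such products.
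\end{proof}

In the error analysis, the entries of the $T_j$ are the input and are floating point numbers. Every operation returns the exact result times $e^\delta$ with $|\delta|\le u$, so overflow and underflow are excluded. All constants implied by $\OO$ are absolute.

\section{Differential qd algorithm in the general quasiseparable case}\label{sec:dqds}
Given \eqref{eq:gens}, we seek $\wh L\wh U=UL-\sigma I$. Starting from empty matrices, define
\[
Q_k=[a_kQ_{k-1}\;\;q_k],\quad G_k=\begin{bmatrix}G_{k-1}b_k\\ g_k\end{bmatrix},\quad
P_k=\begin{bmatrix}p_k\\ P_{k+1}a_k\end{bmatrix},\quad H_k=[h_k\;\;b_kH_{k+1}].
\]
Let $L_k$ and $U_k$ be the leading $k\times k$ block submatrices of $L$ and $U$. The block below $L_k$ is $P_{k+1}Q_k$, and the block to the right of $U_k$ is $G_kH_{k+1}$. The corresponding leading submatrix of $UL-\sigma I$ is therefore
\begin{equation}\label{eq:split}
K_k=M_k+G_kF_kQ_k,\qquad M_k=U_kL_k-\sigma I,\qquad F_k=H_{k+1}P_{k+1}.
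\end{equation}

The progressive qd algorithm of \cite{Z12} eliminates in $K_k$. We eliminate in $M_k$, which does not involve the trailing generators, and bring in the low-rank term only to form the output. No Gram--Schmidt transformations are needed.

Let $N_k$ be $M_k$ without its last block row and column. Call $\sigma$ \emph{admissible} if $K_k$, $M_k$ and $N_k$ are invertible for all $k<n$. This excludes finitely many shifts. Note that $N_n=K_{n-1}$.

\begin{algorithm}[H]
\caption{dqds($\sigma$) for block quasiseparable matrices.}\label{alg:general}
\begin{algorithmic}
\REQUIRE $d_k,q_k,a_k,p_k,g_k,b_k,h_k$ and $\sigma$
\STATE $F_n$ and $W_0$ are empty
\FOR{$k=n,\dots,1$}
\STATE $\wh p_k=d_kp_k+g_kF_ka_k,\quad \wh h_k=h_k+b_kF_kq_k,\quad F_{k-1}=h_kp_k+b_kF_ka_k$
\ENDFOR
\FOR{$k=1,\dots,n$}
\STATE $t_k=d_k(I+p_kW_{k-1}h_k)^{-1}-\sigma I$
\STATE $V=(I+W_{k-1}h_kp_k)^{-1}W_{k-1}$
\STATE $S=a_kVb_k,\quad \check q=q_k-a_kVh_k,\quad \check g=g_k-d_kp_kVb_k$
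\STATE $\wh g_k=\check g(I+F_kS)^{-1},\quad \wh d_k=t_k+\wh g_kF_k\check q$
\STATE if $k<n$: $\quad\wh q_k=(I+SF_k)^{-1}\check q\,\wh d_k^{-1},\quad W_k=S+\check q\,t_k^{-1}\check g$
\ENDFOR
\ENSURE $\wh d_k,\wh q_k,a_k,\wh p_k,\wh g_k,b_k,\wh h_k$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:general}
Let $\sigma$ be admissible, and let $r$ bound the sizes of all generators.
\begin{enumerate}
\item[(i)] Algorithm \ref{alg:general} computes, in $\OO(r^3n)$ operations, generators of $\wh L$ and $\wh U$ such that $\wh L\wh U=UL-\sigma I$.
\item[(ii)] The variable $t_k$ is the last block pivot of $U_kL_k-\sigma I$. If $U$ and $UL-\sigma I$ are invertible, the $k$th block pivot $\pi_k$ of $I-\sigma(UL)^{-1}$ satisfies
\begin{equation}\label{eq:tpi}
\pi_k^{-1}=I+\sigma t_k^{-1},
\end{equation}
and for $\sigma=0$ we have $t_k^{-1}=[(UL)^{-1}]_{kk}$.
\end{enumerate}
\end{theorem}
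\begin{proof}
Let $M$ be invertible and $W=QM^{-1}G$. Then $M+GXQ$ is invertible exactly when $I+WX$ is, and in that case
\begin{equation}\label{eq:wood}
Q(M+GXQ)^{-1}G=(I+WX)^{-1}W.
\end{equation}

We show by induction that $W_k=Q_kM_k^{-1}G_k$. Drop the index $k$ from the generators, from $F_k$ and from $t_k$. We have
\[
M_k=\begin{bmatrix}N_k&G_{k-1}h\\ dpQ_{k-1}&d-\sigma I\end{bmatrix},\qquad
N_k=M_{k-1}+G_{k-1}hpQ_{k-1}.
\]
By \eqref{eq:wood}, $V$ is well defined and equals $Q_{k-1}N_k^{-1}G_{k-1}$. The Schur complement of $N_k$ in $M_k$ is
\[
d-\sigma I-dpVh=d(I+pW_{k-1}h)^{-1}-\sigma I=t.
\]
For $k<n$ it is invertible, and the block inversion formula gives
\[
Q_kM_k^{-1}G_k=aVb+(q-aVh)t^{-1}(g-dpVb)=W_k.
\]

We turn to the output. Multiplying out \eqref{eq:gens}, as in \cite{Z12}, shows that $UL-\sigma I$ has lower generators $q,a,\wh p$, upper generators $g,b,\wh h$ and diagonal blocks $d+gFq-\sigma I$. Put $\varphi=Q_{k-1}K_{k-1}^{-1}G_{k-1}$. The first block row and column of the Schur complement of $K_{k-1}$ in $UL-\sigma I$ show that the remaining generators of $\wh L$ and $\wh U$ may be defined by
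\begin{equation}\label{eq:prog}
\wh q\,\wh d=q-a\varphi\wh h,\qquad \wh g=g-\wh p\varphi b,\qquad
\wh d=d+gFq-\sigma I-\wh p\varphi\wh h.
\end{equation}
We must check that the algorithm returns these values.

Since $K_{k-1}=N_k+G_{k-1}bFaQ_{k-1}$, formula \eqref{eq:wood} gives $\varphi=(I+VbFa)^{-1}V$. Hence $I+SF$ and $I+FS$ are invertible, and
\[
a\varphi=(I+SF)^{-1}aV,\qquad \varphi b=Vb(I+FS)^{-1},\qquad \varphi=V-\varphi bFaV.
\]
The first two identities turn the first two formulae of \eqref{eq:prog} into
\[
\begin{aligned}
\wh q\,\wh d&=q-(I+SF)^{-1}(aVh+SFq)=(I+SF)^{-1}\check q,\\
\wh g&=g-(dpVb+gFS)(I+FS)^{-1}=\check g(I+FS)^{-1}.
\end{aligned}
\]
The third gives $\wh p\varphi h=dpVh+\wh gFaVh$, and so
\[
\wh d=d-\sigma I-\wh p\varphi h+\wh gFq=t+\wh gF\check q.
\]
For $k<n$ this block is invertible because $K_k$ is. Each index costs $\OO(r^3)$ operations, and (i) follows.

For (ii), we have already seen that $t_k^{-1}=[M_k^{-1}]_{kk}$. The leading $k\times k$ block submatrix of $(UL)^{-1}=L^{-1}U^{-1}$ is $(U_kL_k)^{-1}$, which settles the case $\sigma=0$. The last diagonal block of $(I-\sigma(U_kL_k)^{-1})^{-1}=I+\sigma M_k^{-1}$ gives \eqref{eq:tpi}.
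\end{proof}

Consider now the scalar Hessenberg case $a_k=0$, $p_k=1$, $q_k=s_k$. Then $F_k=h_{k+1}$, $S=0$, $W_k=s_k\wh g_k/t_k$ and $1+W_kh_{k+1}=\wh d_k/t_k$. The variable $W_k$, and with it the division by $t_k$, drops out. With $\wh s_k=\wh p_{k+1}\wh q_k$ we are left with
\[
\begin{gathered}
\wh h_k=h_k+s_kb_kh_{k+1},\qquad \wh g_k=g_k-\wh s_{k-1}\wh g_{k-1}b_k,\qquad \wh d_k=t_k+s_k\wh g_kh_{k+1},\\
\wh s_k=s_kd_{k+1}/\wh d_k,\qquad t_{k+1}=t_kd_{k+1}/\wh d_k-\sigma.
\end{gathered}
\]
These are the dqds recurrences of \cite{Z12}. For $b_k=0$ and $g_kh_{k+1}=1$ they are those of \cite{FP94}.

\section{qd transforms of bidiagonal products}\label{sec:pivots}
To keep a matrix TN we have to restore the shift. For example, the $5\times5$ lower triangular matrix $A$ with entries $i-j+1$ is a product of two runs. Yet the minor of $A-\sigma I$ in rows $3,4,5$ and columns $1,2,3$ equals $-\sigma$. We therefore study the step
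\begin{equation}\label{eq:LR}
A-\sigma I=\wh L\wh U,\qquad A'=\wh U\wh L+\sigma I=\wh L^{-1}A\wh L.
\end{equation}

By \eqref{eq:tpi}, the differential variables encode the pivots of $I-\sigma A^{-1}$. This suggests dividing \eqref{eq:LR} into two halves. For a rational function $f$, let $f(A)=XY$ with $X$ unit lower triangular and $Y$ upper triangular, and call $X^{-1}AX$ the \emph{$f$-transform} of $A$. If $I-\sigma A^{-1}=XY$ and $X^{-1}AX=X'Y'$, then
\begin{equation}\label{eq:halves}
A-\sigma I=AXY=(XX')(Y'Y).
\end{equation}
So \eqref{eq:LR} is the transform with $f(x)=1-\sigma/x$ followed by the one with $f(x)=x$.

\subsection{Updating the factors}
As is customary for product eigenvalue problems \cite{W05}, we treat all cyclic rotations together. Put
\[
A^{(j)}=T_{j+1}^{\nu_{j+1}}\cdots T_m^{\nu_m}T_1^{\nu_1}\cdots T_j^{\nu_j},\qquad A^{(0)}=A^{(m)}=A.
\]
The transform is determined by their pivots alone.

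\begin{lemma}\label{lem:update}
Suppose that each $f(A^{(j)})$ has an LU factorization $X_jY_j$ with pivots $\pi^j_k=Y_j(k,k)$, and that $\pi^j_k>0$ for $k<n$. Let $(\alpha,\beta)=(j-1,j)$ if $\nu_j=1$, and $(\alpha,\beta)=(j,j-1)$ otherwise. Put $T_j'=X_\alpha^{-1}T_jX_\beta$. Then
\[
X_0^{-1}AX_0=(T_1')^{\nu_1}\cdots(T_m')^{\nu_m},
\]
and $T_j'$ is supported on the same two diagonals as $T_j$. The upper of these diagonals is unchanged. On the lower one,
\begin{equation}\label{eq:update}
T_j'(k,l)=T_j(k,l)\,\pi^\alpha_k/\pi^\beta_l\qquad\text{whenever }\pi^\beta_l\ne0.
\end{equation}
\end{lemma}
\begin{proof}
The product telescopes, and $X_m=X_0$ by uniqueness of the factorization. Multiplication by unit lower triangular matrices preserves the upper diagonal of $T_j$ and the zeros above it.

From $A^{(\alpha)}T_j=T_jA^{(\beta)}$ we get $X_\alpha Y_\alpha T_j=T_jX_\beta Y_\beta$, that is, $Y_\alpha T_j=T_j'Y_\beta$. If $\pi_l^\beta\ne0$, it follows that
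\[
T_j'(:,1:l)=Y_\alpha\,T_j(:,1:l)\,Y_\beta(1:l,1:l)^{-1}.
\]
The outer factors are upper triangular. They preserve the zeros below the lower diagonal and scale that diagonal as in \eqref{eq:update}. The last column has no positions below that diagonal, so the claim on the support holds even if $\pi_n^\beta=0$.
\end{proof}

When all pivots are positive, the result is a bidiagonal product with the same zero pattern as $A$.

\subsection{Pivots without shift}
For $f(x)=x$ the pivots come from the familiar exchanges of lower and upper factors; compare \cite{K05,YF09}.

\begin{lemma}\label{lem:zero}
The pivots of a bidiagonal product can be computed without subtractions, in $\OO(m^3n)$ operations and with relative error $\OO(m^3nu)$.
\end{lemma}
\begin{proof}
A positive diagonal matrix can be moved across a letter $E_i(\tau)$ or $E_i(\tau)^T$ by rescaling $\tau$. So we may write $A$ as $m$ runs followed by one diagonal matrix.

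To exchange an upper run with a lower run on its right, move its letters across one at a time, starting with the last. The letter $E_i(\tau)^T$ commutes with $E_l(\tau')$ for $l\ne i$, while
\[
E_i(\tau)^TE_i(\tau')=E_i(\tau'/\mu)\,\Delta\,E_i(\tau/\mu)^T,\qquad \mu=1+\tau\tau'.
\]
Here $\Delta$ is diagonal, with $\mu$ and $1/\mu$ in positions $i$ and $i+1$ and ones elsewhere. Move $\Delta$ to the right end at once. This rescales only the $\OO(m)$ letters with indices $i-1$, $i$, $i+1$, so an exchange of runs costs $\OO(mn)$ operations. After at most $m^2$ exchanges all lower runs precede all upper runs, and the diagonal matrix holds the pivots.

Rounding amounts to $\OO(m^3n)$ relative changes of size $\OO(u)$, each in one parameter of the current product. By the Cauchy--Binet formula, every minor is an affine function of that parameter with nonnegative coefficients. Thus the leading principal minors, and their quotients, have relative error $\OO(m^3nu)$.
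\end{proof}

\section{Markov chains and the shifted pivots}\label{sec:chain}
The pivots of $I-\sigma(A^{(j)})^{-1}$ can be ill-conditioned when $\sigma$ is near $\lambda_1$. To use \eqref{eq:update}, we need all $mn$ of them to be accurate for \emph{one and the same} perturbation of $A$. We fix that perturbation by a single elimination, and compute without subtractions afterwards.

\subsection{The graph of a bidiagonal product}
Let $\sigma>0$. For $1\le j\le m$ and $1\le i\le n$, take a \emph{port} $(j,i)$ and an \emph{inner vertex} $[j,i]$. Identify $(0,i)$ with $(m,i)$. The weighted edges are as follows, edges of weight zero being omitted:
\[
\begin{array}{lll}
(j-1,i)\to[j,i] & \sigma\text{ if }j=1,\text{ and }1\text{ otherwise}, &\\[2pt]
{}[j,i]\to(j,l) & |T_j(l,i)| & \text{if }\nu_j=-1,\\[2pt]
{}[j,i]\to(j,i) & 1/T_j(i,i) & \text{if }\nu_j=1,\\[2pt]
{}[j,i]\to[j,l] & T_j(l,i)/T_j(i,i) & \text{if }\nu_j=1\text{ and }l\ne i.
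\end{array}
\]
Let $C=C(\sigma)=(c_{st})$ be the matrix of weights. The $2m$ vertices with second index $i$ form \emph{level} $i$. Each level is a cycle, and edges join only equal or adjacent levels. If $A$ is unreduced, the graph is strongly connected.

The walks from $(j-1,i)$ to $(j,l)$ with no port in between have total weight $B_j(i,l)$, times $\sigma$ if $j=1$, where
\[
B_j=J(T_j^{\nu_j})^{-T}J.
\]
For $\nu_j=-1$ this is immediate, and for $\nu_j=1$ it is the finite Neumann series. We say that a system of weights \emph{represents} $A$ if it has these port-to-port totals. For any such system, the first-return weights between the ports $(j,1),\dots,(j,n)$ form the matrix
\begin{equation}\label{eq:return}
\sigma J(A^{(j)})^{-T}J.
\end{equation}
Deleting these ports leaves no cycles. So the sum of the weights of all walks converges exactly when the Neumann series of \eqref{eq:return} does. Writing $\rho$ for the spectral radius, we obtain for every representing system
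\begin{equation}\label{eq:rho}
\rho(C)<1\quad\Longleftrightarrow\quad\sigma<\lambda_1(A).
\end{equation}

We also need that, with the same $\sigma$,
\begin{equation}\label{eq:represent}
\text{every }\wt C\approx_\varepsilon C\text{ represents some }\wt A\approx_{3\varepsilon}A.
\end{equation}
To see this, let the diagonal matrix $\Omega\approx_\varepsilon I$ hold the changes on the edges leaving the ports $(j-1,\cdot)$. If $\nu_j=-1$, the new $B_j$ is $\Omega$ times an $\varepsilon$-perturbation of $|T_j|^T$. If $\nu_j=1$, it is $\Omega(I-\Gamma)^{-1}D$, where $\Gamma$ holds the new weights between inner vertices and $D$ those leading to ports. Its inverse $D^{-1}(I-\Gamma)\Omega^{-1}$ is bidiagonal, and each entry involves at most three perturbed numbers.

\subsection{Trial elimination}
Call $(x,y)$ an \emph{$\varepsilon$-certificate} if $x>0$, $y\ge0$ and
\[
Cx+y\approx_\varepsilon x.
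\]
This is an approximate form of the triplet representation of an M-matrix \cite{AXY02}. To find one, we solve $(I-C)x=\mathbf1$, where $\mathbf1$ is the vector of ones.

Number the vertices level by level, and append to $C$ a last column $\dagger$ of ones. For $w=1,\dots,2mn$, declare \emph{breakdown} if $c_{ww}\ge1$. Otherwise set
\begin{equation}\label{eq:elim}
R_w=1-c_{ww},\qquad c_{st}\leftarrow c_{st}+c_{sw}c_{wt}/R_w\quad(s,t>w).
\end{equation}
Finally put $x_\dagger=1$ and $x_w=\sum_{t>w}c_{wt}x_t/R_w$ for $w=2mn,\dots,1$. Fill-in stays within adjacent levels, so this \emph{trial elimination} costs $\OO(m^3n)$ operations.

\begin{lemma}\label{lem:trial}
Let $\eta=cm^2u$, with $c$ a sufficiently large absolute constant. If the trial elimination runs to completion in floating point arithmetic, then $(x,\mathbf1)$ is an $\eta$-certificate. If it breaks down, then $\rho(C)\ge e^{-\eta}$.
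\end{lemma}
\begin{proof}
Suppose first that it completes. Clearly $x>0$. Let $c^{(w)}_{st}$ be the computed entries before step $w$. With the computed $x$, define the exact sums
\[
\phi_s^{(w)}=\sum_{t\ge w}c^{(w)}_{st}x_t\qquad(s\ge w),
\]
which include $t=\dagger$. Rows have $\OO(m)$ nonzero entries, so back substitution gives
\begin{equation}\label{eq:back}
R_wx_w\approx_{\OO(mu)}\sum_{t>w}c^{(w)}_{wt}x_t.
\end{equation}
By \eqref{eq:elim} and \eqref{eq:back}, $\phi_s^{(w+1)}\approx_{\OO(mu)}\phi_s^{(w)}$ for $s>w$. Equality holds unless $c^{(w)}_{sw}\ne0$, and this happens for fewer than $4m$ values of $w$. Hence
\[
\phi_s^{(s)}\approx_{\OO(m^2u)}\phi_s^{(1)}\approx_u(Cx+\mathbf1)_s.
\]
On the other hand $R_s\approx_u1-c^{(s)}_{ss}$, so \eqref{eq:back} gives
\[
\phi_s^{(s)}\approx_{\OO(mu)}c^{(s)}_{ss}x_s+(1-c^{(s)}_{ss})x_s=x_s.
\]

Now suppose that breakdown occurs at $v$. Put $x_v=1$ and $x_t=0$ for $t>v$, including $\dagger$, and define $x_w$ for $w<v$ by exact back substitution. The same argument gives $(Cx)_s\approx_\eta x_s$ for $s<v$. It also gives $(Cx)_v\ge e^{-\eta}$, because $\phi_v^{(v)}=c_{vv}^{(v)}\ge1$. Thus $Cx\ge e^{-\eta}x$ for a nonzero $x\ge0$, which implies $\rho(C)\ge e^{-\eta}$.
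\end{proof}

\subsection{Pivots as escape probabilities}
Let $(x,y)$ be an $\varepsilon$-certificate. In this subsection we assume that either $y>0$, or $y=0$ and $A$ is unreduced. The \emph{chain of $(x,y)$} is the Markov chain on the vertices and an absorbing state $\dagger$, whose transition probabilities from $s$ are proportional to
\[
\omega_{st}=c_{st}x_t,\qquad \omega_{s\dagger}=y_s.
\]
Here $c_{st}$ are the original weights. Let $\esc(v,Z)$ be the probability that the chain started at $v$ enters the set $Z$ before returning to $v$. Put $Z_{jk}=\{\dagger\}\cup\{(j,i):i>k\}$.

\begin{lemma}\label{lem:prob}
There is a bidiagonal product $\wt A\approx_{3\varepsilon}A$ such that, for all $j$ and $k$, the $k$th pivot of $I-\sigma(\wt A^{(j)})^{-1}$ is
\begin{equation}\label{eq:esc}
\pi^j_k=\esc\bigl((j,k),Z_{jk}\bigr).
\end{equation}
If $y>0$, then $\sigma<\lambda_1(\wt A)$ and all pivots are positive. If $y=0$, then $\sigma=\lambda_1(\wt A)$, $\pi^j_k>0$ for $k<n$, and $\pi^j_n=0$.
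\end{lemma}
\begin{proof}
Multiply row $s$ of $C$ by $x_s/(Cx+y)_s$ to obtain $\wt C\approx_\varepsilon C$. Let $\wt A$ be given by \eqref{eq:represent}. The transition probabilities between vertices are
\begin{equation}\label{eq:P}
P_{st}=\wt c_{st}\,x_t/x_s.
\end{equation}
So the chain observed only at the ports $(j,\cdot)$ has a transition matrix $\Pi$ that is diagonally similar to $\sigma J(\wt A^{(j)})^{-T}J$. In particular, $\rho(\Pi)=\sigma/\lambda_1(\wt A)$, and $I-\Pi$ has the same leading principal minors as $I-\sigma(\wt A^{(j)})^{-1}$.

If $y>0$, the row sums of $\Pi$ are less than one. If $y=0$, then $\Pi$ is stochastic and irreducible, and its proper principal submatrices have spectral radius less than one. This proves the claims on $\sigma$ and on the signs. With $\Pi_{k-1}=\Pi(1:k-1,1:k-1)$, the $k$th pivot is
\[
1-\Pi(k,k)-\Pi(k,1:k-1)(I-\Pi_{k-1})^{-1}\Pi(1:k-1,k).
\]
The subtracted terms add up to the probability of returning to $(j,k)$ before entering $Z_{jk}$. The chain does one or the other with probability one, and \eqref{eq:esc} follows.
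\end{proof}

We compute these probabilities by the state reduction of Grassmann, Taksar and Heyman \cite{GTH85}, run from both ends. The error analysis follows O'Cinneide's method \cite{OC93}.

\begin{lemma}\label{lem:gth}
The following quantities can be computed without subtractions, in $\OO(m^4n)$ operations and with relative error $\OO(m^3nu)$:
\begin{enumerate}
\item[(i)] all the probabilities \eqref{eq:esc};
\item[(ii)] $\gamma_v=\esc(v,\{\dagger\})$ for all vertices $v$;
\item[(iii)] for one given $v$, the probabilities $z_s$ that the chain started at $s$ visits $v$, where $z_v=1$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Sensitivity.} Fix $v$ and $Z$, with $Z=\{\dagger\}$ in (ii) and (iii). Make $v$ and $Z$ absorbing, and add a starting state that carries the old row of $v$. Absorption is then certain, and each quantity sought is the probability $\psi_t$ of absorption in a prescribed set, starting from some state $t$.

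Fix a nonabsorbing state $s$. Let $\beta_t$ be the probability of absorption from $t$ without a visit to $s$, and let $\alpha_t$ be the probability of such an absorption in the prescribed set. Neither depends on row $s$, and
\[
\psi_s=\frac{\sum_t\omega_{st}\alpha_t}{\sum_t\omega_{st}\beta_t},\qquad \psi_t=\alpha_t+(1-\beta_t)\psi_s.
\]
Thus relative errors $\delta$ in one row of weights cause relative error at most $2\delta$ in every $\psi_t$. In particular, rounding the initial weights contributes $\OO(mnu)$.

\emph{Removing a vertex.} A vertex $w\in Z$ is removed by adding its column to the column $\dagger$. A vertex $w\notin Z\cup\{v\}$ is removed by
\[
R_w=\sum_{t\ne w}\omega_{wt},\qquad \omega_{st}\leftarrow\omega_{st}+\omega_{sw}\omega_{wt}/R_w\quad(s,t\ne w),
\]
which skips the visits of the chain to $w$. Here $R_w>0$, because absorption is certain. Neither operation changes the probabilities $\psi_t$ of the remaining states. When only $v$ and $\dagger$ are left, $\esc(v,Z)=\omega_{v\dagger}/(\omega_{v\dagger}+\omega_{vv})$.

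For $v$ in level $k$, remove first the levels $1,\dots,k-2$, then the levels $n,\dots,k+2$, and then the other vertices of the at most three remaining levels. Each removal costs $\OO(m^2)$ operations and commits relative errors $\OO(mu)$ in $\OO(m)$ rows. It therefore changes the remaining $\psi_t$ by a relative amount $\OO(m^2u)$. There are fewer than $2mn$ removals, which gives the error bound in (i) and (ii).

For (iii), go through the removals in reverse order and evaluate
\[
z_w=\sum_{t\ne w}\omega_{wt}z_t/R_w,\qquad z_v=1,\quad z_\dagger=0,
\]
using row $w$ as it stood when $w$ was removed. This identity is exact for the computed chain of that moment. Passing from one computed chain to the preceding one, and evaluating the sum, adds $\OO(m^2u)$ to the largest relative error. The total is again $\OO(m^3nu)$.

\emph{Cost.} Removing the levels $1,\dots,k-2$ reads and changes only rows of levels at most $k-1$. Removing the levels $n,\dots,k+2$ involves only rows of levels at least $k+1$. For fixed $j$ in (i), and likewise in (ii), the operations used to remove one of these levels do not depend on $k$.

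One forward and one backward sweep, storing each level just before it is removed, therefore produce the three-level chains for all $k$ in $\OO(m^3n)$ operations. We need $\OO(m)$ sweeps. Each of the $\OO(mn)$ probabilities in (i) and (ii) then takes $\OO(m^3)$ further operations. Part (iii) costs $\OO(m^3n)$.
\end{proof}

\section{dqds algorithm for totally nonnegative matrices}\label{sec:TN}
We now assemble the two halves in \eqref{eq:halves}, and then use the first half to deflate.

\subsection{One shifted step}
The step returns a bidiagonal product of the same form as its input, so it can be repeated.

\begin{algorithm}[H]
\caption{Shift-restoring dqds($\sigma$) for a bidiagonal product.}\label{alg:step}
\begin{algorithmic}[1]
\REQUIRE a bidiagonal product $A$ and $\sigma>0$
\STATE Run the trial elimination to obtain $x$. On breakdown, reject the shift.
\STATE Compute the pivots \eqref{eq:esc} for the chain of $(x,\mathbf1)$ by Lemma \ref{lem:gth}.
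\STATE Update the factors by \eqref{eq:update}, and call the result $A_1$.
\STATE Compute the pivots of every rotation $A_1^{(j)}$ by Lemma \ref{lem:zero}.
\STATE Update the factors of $A_1$ by \eqref{eq:update}, and call the result $A'$.
\ENSURE the bidiagonal product $A'$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:step}
Algorithm \ref{alg:step} takes $\OO(m^4n)$ operations, of which at most $2mn$ are subtractions. In floating point arithmetic the following hold.
\begin{enumerate}
\item[(i)] Every positive shift $\sigma<e^{-12mn\eta}\lambda_1(A)$ is accepted, where $\eta=\OO(m^2u)$ is as in Lemma \ref{lem:trial}.
\item[(ii)] For every accepted shift there are bidiagonal products
\[
\wt A\approx_{\OO(m^2u)}A,\qquad \wt A'\approx_{\OO(m^4n^2u)}A'
\]
such that the exact step \eqref{eq:LR} with shift $\sigma$ maps $\wt A$ to $\wt A'$.
\item[(iii)] For every accepted shift, $\lambda_i(A')\approx_{\OO(m^4n^2u)}\lambda_i(A)$ for all $i$.
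\end{enumerate}
\end{theorem}
\begin{proof}
The cost follows from Lemmas \ref{lem:zero} and \ref{lem:gth}. The only subtractions are those in \eqref{eq:elim}.

If the shift is rejected, then $\rho(e^\eta C)\ge1$ by Lemma \ref{lem:trial}. By \eqref{eq:represent} and \eqref{eq:rho}, $\sigma$ is at least the smallest eigenvalue of a $3\eta$-perturbation of $A$. Lemma \ref{lem:pert} now gives (i).

Suppose the shift is accepted. Lemmas \ref{lem:trial} and \ref{lem:prob} supply $\wt A\approx_{3\eta}A$ with $\sigma<\lambda_1(\wt A)$. Let $\wt A_1$ be its exact $(1-\sigma/x)$-transform, factored as in Lemma \ref{lem:update}. By Lemma \ref{lem:gth}, line 2 computes the pivots belonging to $\wt A$ with relative error $\OO(m^3nu)$. Hence \eqref{eq:update} gives
\[
A_1\approx_{\OO(m^3nu)}\wt A_1.
\]

Let $A_2$ and $\wt A'$ be the exact $x$-transforms of $A_1$ and $\wt A_1$. By \eqref{eq:halves}, the step \eqref{eq:LR} maps $\wt A$ to $\wt A'$. Lemma \ref{lem:zero} gives $A'\approx_{\OO(m^3nu)}A_2$. By Lemma \ref{lem:pert}, the pivots of $A_1^{(j)}$ and $\wt A_1^{(j)}$ agree with relative error $\OO(m^4n^2u)$. By \eqref{eq:update}, so do the factors of $A_2$ and $\wt A'$. This proves (ii).

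In the sequence $A,\wt A,\wt A_1,A_1,A_2,A'$, consecutive terms either are similar or have factors that agree with relative error $\OO(m^3nu)$. Lemma \ref{lem:pert} gives (iii).
\end{proof}

\subsection{Deflation}
A certificate with $y=0$ makes $\sigma$ an exact eigenvalue of a nearby product, so that one transform deflates it. We construct such a certificate from a vertex at which $\gamma_v$ is small.

This choice of vertex corresponds to the choice of index in a twisted factorization \cite{PD97}. Neglecting $\gamma_v$ is analogous to the $d$-deflation of \cite{LGP14}. For QR iterations, the use of an accurate eigenvector to carry out a perfect shift is studied in \cite{MV18}.

\begin{algorithm}[H]
\caption{Deflation of the smallest eigenvalue.}\label{alg:deflate}
\begin{algorithmic}[1]
\REQUIRE an unreduced bidiagonal product with $n\ge2$, and shifts $0<\sigma_-<\sigma_+$ such that the trial elimination completes at $\sigma_-$ and breaks down at $\sigma_+$
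\STATE Bisect on a logarithmic scale, keeping this property, until $\sigma_+\le e^\eta\sigma_-$.
\STATE Put $\sigma=\sigma_-$, and let $x$ be the vector from its trial elimination.
\STATE For the chain of $(x,\mathbf1)$, compute all $\gamma_v$ and choose $v$ with the least value.
\STATE Compute $z$ for this $v$ as in Lemma \ref{lem:gth}, and put $x'_s=x_sz_s$.
\STATE Compute the pivots \eqref{eq:esc} with $k<n$ for the chain of $(x',0)$.
\STATE Delete the last row and column of each $T_j$, and update the rest by \eqref{eq:update}.
\ENSURE $\sigma$ and an unreduced bidiagonal product of size $n-1$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:eig}
There is an absolute constant $c_0>0$ with the following property. Let $A$ be an $n\times n$ bidiagonal product with $m$ factors, and let $1\le k\le n$ satisfy $km^4n^2u\le c_0$. Then the $k$ smallest eigenvalues of $A$ can be computed in floating point arithmetic with relative error $\OO(km^4n^2u)$ in
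\[
\OO\Bigl(k\,n\,m^3\bigl(m+\log(1/u)+\log\log(4\kappa)\bigr)\Bigr),\qquad \kappa=\|A\|_\infty\|A^{-1}\|_\infty,
\]
operations. The same holds for the $k$ largest eigenvalues.
\end{theorem}
\begin{proof}
\emph{The certificate.} Consider one call of Algorithm \ref{alg:deflate}. Let $\wt C$ and $P$ be as in \eqref{eq:P} for the chain of $(x,\mathbf1)$. Then
\[
\wt C\ge e^{-\eta}C(\sigma)\ge e^{-2\eta}C(\sigma_+).
\]
The elimination broke down at $\sigma_+$, so Lemma \ref{lem:trial} gives $e^{-3\eta}\le\rho(P)<1$.

The expected number of visits to $v$, starting from $v$, is $1/\gamma_v=[(I-P)^{-1}]_{vv}$. All eigenvalues of $(I-P)^{-1}$ have positive real part, and one of them is $1/(1-\rho(P))$. Taking the trace, we find
\[
\sum_v\frac1{\gamma_v}\ge\frac1{1-\rho(P)}\ge\frac1{3\eta}.
\]
Hence $\min_v\gamma_v\le6mn\eta$. By Lemma \ref{lem:gth}, the vertex chosen in line 3 has $\gamma_v=\OO(m^3nu)$.

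The exact vector $z$ is positive, because the graph is strongly connected. It satisfies
\[
(Pz)_s=z_s\quad(s\ne v),\qquad (Pz)_v=(1-\gamma_v)z_v.
\]
So $Pz\approx_{\OO(m^3nu)}z$. Since $P\ge0$, Lemma \ref{lem:gth} shows that the same holds for the computed $z$. By \eqref{eq:P} and $\wt C\approx_\eta C$, the pair $(x',0)$ is an $\OO(m^3nu)$-certificate.

\emph{The deflated product.} Lemma \ref{lem:prob} now gives $\wt A\approx_{\OO(m^3nu)}A$ with $\lambda_1(\wt A)=\sigma$ and $\pi_n^j=0$ for all $j$. Apply Lemma \ref{lem:update} to $\wt A$ with $f(x)=1-\sigma/x$. Every new factor has a zero in position $(n,n-1)$, by \eqref{eq:update} if it is lower bidiagonal and trivially otherwise. The transform $X_0^{-1}\wt AX_0$ is therefore block upper triangular. Its last diagonal entry is $\sigma$, because $f(X_0^{-1}\wt AX_0)=Y_0X_0$ has a zero last row.

Its leading block is the bidiagonal product formed from the leading $(n-1)\times(n-1)$ blocks of the new factors, and has eigenvalues $\lambda_2(\wt A),\dots,\lambda_n(\wt A)$. Lines 5 and 6 compute these blocks with relative error $\OO(m^3nu)$ and create no new zeros. By Lemma \ref{lem:pert}, $\sigma$ approximates $\lambda_1(A)$, and the eigenvalues of the output approximate $\lambda_2(A),\dots,\lambda_n(A)$, all with relative error $\OO(m^4n^2u)$. Over $k$ calls these errors add up to the stated bound. A product of size one is evaluated directly.

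\emph{Cost.} Start every call from
\[
\sigma_-=1/(2\|A^{-1}\|_\infty),\qquad \sigma_+=2\|A\|_\infty,
\]
where $A$ is the original matrix. The norms are read off from $JA^{-1}J\mathbf1$ and $A\mathbf1$, which take $\OO(mn)$ operations on nonnegative numbers and have relative error $\OO(mnu)$.

For small $c_0$, the spectra of all the deflated products stay within $[\frac32\sigma_-,\frac23\sigma_+]$. The trial elimination then completes at $\sigma_-$ by Theorem \ref{thm:step}(i). It breaks down at $\sigma_+$, since completion would give $\sigma_+<e^{12mn\eta}\lambda_1$ by Lemmas \ref{lem:trial}, \ref{lem:prob} and \ref{lem:pert}. Bisection needs $\OO(\log(\eta^{-1}\log(4\kappa)))$ trial eliminations, each of cost $\OO(m^3n)$. It does not require breakdown to be monotone in $\sigma$. The other lines cost $\OO(m^4n)$.

\emph{Remaining cases.} If $A$ is not unreduced, then at some index all factors are block triangular in the same direction. The spectrum is the union of the spectra of the products of their diagonal blocks, and $\kappa$ does not increase on passing to a block. Split until all blocks are unreduced, compute up to $k$ eigenvalues of each, and keep the $k$ smallest. The block sizes add up to $n$, so the bounds persist. For the largest eigenvalues, apply the result to $JA^{-1}J$ and take reciprocals.
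\end{proof}

\begin{remark}
By Theorem \ref{thm:rep}, Theorems \ref{thm:step} and \ref{thm:eig} apply to every nonsingular TN quasiseparable matrix, with $m=\OO(r^l+r^u+1)$. As in \cite{FP94,K05}, the factors are the data. We do not claim that they can be recovered accurately from rounded entries or generators.
\end{remark}

\section*{Conclusion}
The differential form of the qd algorithm does not depend on the Hessenberg structure. It arises from elimination in the truncated products $U_kL_k-\sigma I$, and this has linear cost for every block quasiseparable matrix. For totally nonnegative matrices of any fixed orders, shifts, linear cost per step and high relative accuracy are available together, and so is a worst-case bound on the work per eigenvalue.

Our results are theoretical, and we report no numerical experiments. The powers of $m$ and $n$ in the bounds have not been optimized, and an implementation would need scaling because the entries of a certificate may vary widely. A rounding error analysis of Algorithm \ref{alg:general} for general signs remains open.

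\end{document}
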